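# Convergence rates of classical quasi-Newton methods for semismooth problems, with an application to lifted complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical quasi-Newton methods at solutions where the gradient is semismooth but not differentiable. In every dimension $n\ge2$ we construct a strongly convex piecewise quadratic function, with generalized Hessians arbitrarily close to the identity, on which the unit-step BFGS, DFP, PSB and SR1 methods all converge linearly and not even R-superlinearly. This happens for initial matrices near the identity and all starting points outside a cone of arbitrarily small solid angle. The same holds for Broyden's methods on piecewise linear equations. With exact linesearch in the plane, however, convergent runs are R-superlinear if the leading part of the objective is half a squared norm that is strongly convex with modulus above $1/2$ in that norm. They are Q-superlinear if the gradient is also strongly semismooth. The latter result fails for smaller moduli, without symmetry, and in dimension three. The nonsymmetric example is the reduced form of a lifted mathematical program with complementarity constraints.

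**Keywords:** quasi-Newton method; semismoothness; superlinear convergence; sequential quadratic programming; mathematical programs with complementarity constraints

**AMS Subject Classification:** 90C53; 90C30; 90C33; 65K05

## 1. Introduction

Our subject is the iteration

$$x^{k+1}=x^k-\alpha_kH_k^{-1}\Phi(x^k),\qquad H_{k+1}s^k=y^k, \tag{1}$$

where $s^k=x^{k+1}-x^k$, $y^k=\Phi(x^{k+1})-\Phi(x^k)$, and $\Phi:\mathbb R^n\to\mathbb R^n$ is not differentiable at its zero. We mainly take $\Phi=f'$. Then (1) is the quasi-Newton sequential quadratic programming (SQP) method for a problem whose constraints are absent or have been eliminated. Objectives with semismooth gradients include augmented Lagrangians and the Lagrangians of lifted mathematical programs with complementarity constraints (MPCC) [8,16].

For smooth problems the classical updates are locally superlinearly convergent [2]. The extensions in [7,15] keep differentiability at the solution. Methods that dispense with it, such as those in [8,17], use explicit knowledge of the nonsmooth terms.

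Izmailov, Pogosyan and Solodov [8] motivate their structured SQP method by the folklore that standard updates need differentiability at the solution. They support it by a scalar example in which the secant method is not Q-superlinear [8, Example 2.2], and they expect the same of SQP. That example leaves the main issue open. Potra, Qi and Sun [13] proved that at a regular zero of a scalar semismooth equation the secant method is still three-step superlinear, and hence R-superlinear. So one may ask whether nondifferentiability merely makes fast convergence irregular, or destroys it.

We show that it can destroy it in every dimension $n\ge2$. In Section 2, one function defeats a whole class of updates, even if the update is selected anew at each iteration with full knowledge of the problem. The jumps of its Hessian are arbitrarily small, and the failure occurs from most starting points. Section 3 shows that the folklore nevertheless has exceptions: with exact linesearch in the plane, symmetry and sufficient convexity can replace the second derivative. Section 4 shows that lifted MPCC are not covered by this exception.

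Prescribing a cyclic run and then interpolating the objective is a familiar way to build counterexamples; see, e.g. [4]. In [9], a prescribed run on a smooth, nearly quadratic function has Q-order one, although it remains superlinear. Slow convergence and failures of BFGS in nonsmooth minimization are studied in [19,20]. To our knowledge, no earlier example with a semismooth gradient gives a linear lower bound from most starting points, or for a whole class of updates.

We finish with notation. The solution is always the origin. Norms are Euclidean for vectors and Frobenius for matrices, unless indicated otherwise. For a unit vector $u$, set $P_u=I-uu^{\rm T}$. Convergence is Q-superlinear if $\|x^{k+1}\|/\|x^k\|\to0$, and R-superlinear if $\|x^k\|^{1/k}\to0$. For semismoothness we refer to [6, Section 7.4]. Continuous piecewise linear mappings are strongly semismooth, and strong semismoothness at a zero $0$ of $\Phi$ gives $\Phi(x)=\Phi'(0;x)+O(\|x\|^2)$.

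## 2. Unit steps

In this section $\alpha_k=1$. We first describe the updates and state the result. We then build a periodic regime that none of these updates can leave, and finally a function that produces this regime.

### 2.1 *The class of updates and the main result*

Let $\mathcal M$ be the space of symmetric $n\times n$-matrices (the symmetric case) or of all $n\times n$-matrices (the general case). For a unit vector $u$, define

$$\begin{array}{lll}\Lambda_u(r)=ru^{\rm T}+ur^{\rm T}-\langle r,u\rangle uu^{\rm T},&\Pi_uE=P_uEP_u&\text{(symmetric case)},\\ \Lambda_u(r)=ru^{\rm T},&\Pi_uE=EP_u&\text{(general case)}.\end{array}$$

In both cases $\Pi_u$ is the orthogonal projector of $\mathcal M$ onto $\{E\mid Eu=0\}$, and

$$E=\Pi_uE+\Lambda_u(Eu),\qquad \Lambda_{-u}=-\Lambda_u,\qquad\|\Lambda_u(r)\|\le\sqrt2\|r\|. \tag{2}$$

Set $d^k=s^k/\|s^k\|$ and $r^k=(y^k-H_ks^k)/\|s^k\|$. Then $H_k+\Lambda_{d^k}(r^k)$ is the least-change secant update [5], that is, the PSB update or Broyden's first update.

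We call the updates *$C$-admissible* if, whenever $\|H_k-I\|+\|r^k\|\le1/4$ and $\langle r^k,d^k\rangle\ne0$, the matrix $H_{k+1}\in\mathcal M$ satisfies the secant equation in (1) and

$$\|H_{k+1}-H_k-\Lambda_{d^k}(r^k)\|\le C\left(\frac{\|P_{d^k}r^k\|^2}{|\langle r^k,d^k\rangle|}+(\|H_k-I\|+\|r^k\|)^2\right). \tag{3}$$

No fixed formula is required.

The usual formulas (see [5,11]) are admissible. The SR1 update differs from PSB by $(P_dr)(P_dr)^{\rm T}/\langle r,d\rangle$. The BFGS correction is

$$\frac{(Hd+r)(Hd+r)^{\rm T}}{\langle Hd+r,d\rangle}-\frac{Hd(Hd)^{\rm T}}{\langle Hd,d\rangle}.$$

It is smooth on the compact set $\|H-I\|+\|r\|\le1/4$, $\|d\|=1$. It vanishes for $r=0$, and its derivative in $r$ at $(H,r)=(I,0)$ is $\Lambda_d$. Thus (3) follows from Taylor's formula. The same argument covers DFP, the Broyden class with bounded variable parameters, and, in the general case, Broyden's second update. Powell's damping is inactive on this set.

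**THEOREM 2.1** *Let $n\ge2$, $C>0$ and $\tau\in(0,1)$. In the symmetric case there exists a mapping $\Phi=f'$ with*

$$f(x)=\frac12\langle Qx,x\rangle+\frac12\sum_{j=1}^N(\max\{0,\langle w^j,x\rangle\})^2, \tag{4}$$

*and in the general case there exists a continuous, positively homogeneous, piecewise linear mapping $\Phi$, with the following properties. All generalized Jacobians of $\Phi$ are within $\tau$ of $I$. There are $c>0$ and an open cone $\Omega$, containing at least the fraction $1-\tau$ of the unit sphere, such that for any $x^0\in\Omega$, any $H_0\in\mathcal M$ with $\|H_0-I\|\le c$, and any $C$-admissible updates, the unit-step iteration* (1) *is well defined and*

$$\|H_k-I\|\le\tau,\qquad c\|x^k\|\le\|x^{k+1}\|\le\tau\|x^k\|\qquad\text{for all }k. \tag{5}$$

*If any term $o(\|x\|)$ is added to $\Phi$, then* (5) *remains valid for all sufficiently small $x^0\in\Omega$.*

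*Remark 1* In the symmetric case, (5) gives

$$\frac{f(x^{k+1})-f(x^k)}{\langle f'(x^k),s^k\rangle}=\frac12+O(\tau),\qquad \frac{\langle f'(x^{k+1}),s^k\rangle}{\langle f'(x^k),s^k\rangle}=O(\tau).$$

For small $\tau$, the theorem therefore applies to Armijo and Wolfe linesearches that try the unit step first and have decrease parameter below $1/2$. Function (4) is an augmented Lagrangian of a quadratic program. Its gradient is strongly semismooth, and all its generalized Hessians are positive definite. By [8, Theorem 2.3], the semismooth Dennis–Moré condition fails on every one of these runs.

### 2.2 *A periodic regime*

If the Jacobian at $x^k$ differs from $H_k$ by a dominant term of rank one, that term dictates the direction of $x^{k+1}$. We use this to keep four consecutive iterates near one line, and then to move to another line. Visiting a spanning family of lines damps the effect of earlier choices of the update.

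Let $v^0,v^2,\dots,v^{2n-2}$ be the standard basis, and let $v^1,v^3,\dots,v^{2n-1}$ be an orthonormal basis without zero components. Indices $j$ are taken modulo $2n$. These vectors are pairwise noncollinear, $\langle v^j,v^{j+1}\rangle\ne0$, and with $\sigma_j=(-1)^j$ we have

$$\sum_{j=0}^{2n-1}\sigma_jv^j(v^j)^{\rm T}=0. \tag{6}$$

Fix a skew-symmetric matrix $S$ with $Sv^j\ne0$ for all $j$. In this subsection, constants in $O(\cdot)$ depend only on $C$, $S$ and the $v^j$.

For small $\varepsilon>0$ and $k=4j+i$, define the following parameters.

| | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $t_k$ | $2\varepsilon^6$ | $\varepsilon^6$ | $\varepsilon^{14}$ | $0$ |
| $\theta_k$ | $\varepsilon^6$ | $\varepsilon^6$ | $\varepsilon^{14}$ | $1$ |
| $c_k$ | $\varepsilon^{-12}$ | $\varepsilon^{-10}$ | $\varepsilon^{-10}$ | $1$ |
| $\rho_k$ | $\varepsilon^{13}$ | $\varepsilon^{11}$ | $\varepsilon^{15}$ | $\varepsilon^{15}$ |

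They satisfy

$$c_k\theta_k^2\le1,\quad c_k\rho_k\le\varepsilon,\quad\theta_{k-1}\le\varepsilon c_k\rho_{k+1},\quad\max\{\rho_k,\rho_{k+1}\}\le\varepsilon\theta_k. \tag{7}$$

Set $u^k=\sigma_j^{\,i}\exp(t_kS)v^j$. These unit vectors have period $8n$. The numbers $|\langle u^k,u^{k+1}\rangle|$ are bounded away from zero uniformly in small $\varepsilon$, and

$$u^{k+1}=\sigma_ju^k+O(\theta_k). \tag{8}$$

For small $\varepsilon$, the closed balls of radii $2\rho_k$ around $\pm u^k$, $0\le k<8n$, are pairwise disjoint. Indeed, within a block of four, the last two lines are separated by order $\varepsilon^{14}$ and all other pairs by order $\varepsilon^6$. Define the cones

$$\mathcal C_k=\{x\ne0\mid \|x/\|x\|-u^k\|\le\rho_k\}.$$

We next claim that

$$\sum_{k=0}^{8n-1}c_k\Lambda_{u^k}(u^{k+1})=O(1). \tag{9}$$

The terms with $i=3$ are bounded. For each fixed $i\le2$, (6) shows that the matrices $u^{k+1}(u^k)^{\rm T}$ sum to zero over $j$, and so do the matrices $\sigma_ju^k(u^k)^{\rm T}$. It remains to use $\langle u^k,u^{k+1}\rangle=\sigma_j+O(\theta_k^2)$ and (7).

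By (9), there is an $8n$-periodic sequence $\{N_k\}\subset\mathcal M$ with $N_0=0$ and

$$N_{k+1}=N_k-c_k\Lambda_{u^k}(u^{k+1})+R_k,$$

where $R_k=O(1)$, and $R_k=0$ except at the last index of each period. Set

$$E_k=\frac{c_ku^{k+1}(u^{k+1})^{\rm T}}{\langle u^k,u^{k+1}\rangle},\qquad A_k=N_k-E_k.$$

Since $E_ku^k=c_ku^{k+1}$, relations (2) and (8) give

$$N_{k+1}=A_k+\Pi_{u^k}E_k+R_k,\qquad E_k=O(c_k),\qquad\Pi_{u^k}E_k=O(c_k\theta_k). \tag{10}$$

In the next statement the starting point has index $-1$.

**PROPOSITION 1** *There is $K>0$ such that, for every sufficiently small $\varepsilon$ and every $a\in(0,1)$, some $\gamma>0$ has the following property. Let $0<\delta\le\gamma$ and*

$$\|\Phi(x)-x-\delta A_kx\|\le\gamma\delta\|x\|\qquad\forall x\in\mathcal C_k,\ \forall k. \tag{11}$$

*Let $H_{-1}\in\mathcal M$ satisfy $\|H_{-1}-I\|\le\gamma\delta$, and let $x=x^{-1}\ne0$ satisfy*

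$$|\langle u^0,x\rangle|\ge a\|x\|,\qquad\big\|\Phi(x)-x+\delta|\langle u^0,x\rangle|u^0\big\|\le\gamma\delta\|x\|. \tag{12}$$

*Then, for any $C$-admissible updates and all $k\ge0$,*

$$x^k\in\mathcal C_k,\qquad\|H_k-I-\delta N_k\|\le K\delta,\qquad\frac{a\delta}2\le\frac{\|x^k\|}{\|x^{k-1}\|}\le2\delta\varepsilon^{-12}.$$

*Proof* We choose $K$ first, then $\varepsilon$, then $\gamma$. The symbol $o(1)$ denotes quantities that tend to zero with $\gamma$ for fixed $K,\varepsilon,a$, uniformly in $k$ and in the run. Write

$$H_k=I+\delta M_k,\qquad D_k=M_k-N_k,\qquad\xi^k=x^k/\|x^k\|.$$

We prove by induction on $k\ge0$ that

$$\|\xi^k-u^k\|\le\rho_k,\qquad\|D_k\|\le K,\qquad\|D_k\xi^k\|\le K^2\theta_{k-1}. \tag{13}$$

*One iteration.* Set $z^{-1}=|\langle u^0,\xi^{-1}\rangle|u^0$, and $z^k=(M_k-A_k)\xi^k$ for $k\ge0$. If $k=-1$, or if (13) holds, then (12) or (11) yields

$$x^{k+1}=H_k^{-1}(H_kx^k-\Phi(x^k))=\delta\|x^k\|(z^k+o(1)). \tag{14}$$

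Suppose that $x^{k+1}\in\mathcal C_{k+1}$ and that $|\langle z^k,\xi^k\rangle|$ is bounded away from zero; both facts are checked below. Since $y^k-H_ks^k=\Phi(x^{k+1})$, we get $r^k=\delta(z^k+o(1))$ and $d^k=-\xi^k+o(1)$. Admissibility now gives

$$M_{k+1}=M_k-\Lambda_{\xi^k}(z^k)+Z_k,\quad Z_k\xi^k=o(1),\quad\|Z_k\|\le\frac{C\|P_{\xi^k}z^k\|^2}{|\langle z^k,\xi^k\rangle|}+o(1). \tag{15}$$

*The first step.* By (14), $\xi^0=u^0+o(1)$. Moreover, $|\langle z^{-1},\xi^{-1}\rangle|=\|z^{-1}\|^2\ge a^2$. Thus (15) applies and gives $\|D_0\|=\|M_0\|\le C+2$. As $\theta_{-1}=1$, (13) holds for $k=0$ if $K\ge C+2$.

*The next direction.* Assume (13) up to the index $k=4j+i$. By (7),

$$z^k=E_k\xi^k+D_k\xi^k=c_k\big((1+O(\rho_k))u^{k+1}+O(K^2\varepsilon\rho_{k+1})\big).$$

If $\varepsilon$ is small in terms of $K$, then $2c_k/3\le\|z^k\|\le3c_k/2$, and $z^k/\|z^k\|$ is within $\rho_{k+1}/2$ of $u^{k+1}$. With (14), this proves the first inequality in (13) for $k+1$ and the asserted bounds on the ratios. It also shows that $|\langle z^k,\xi^k\rangle|/c_k$ is bounded below independently of $K$ and $\varepsilon$, and that $P_{\xi^k}z^k=O(c_k\theta_k)$. Hence (15) applies, and $Z_k=O(c_k\theta_k^2)+o(1)=O(1)$.

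*The next matrix.* By (2), (10) and (15),

$$D_{k+1}=\Pi_{\xi^k}D_k+(\Pi_{\xi^k}-\Pi_{u^k})E_k+Z_k-R_k. \tag{16}$$

The second term is $O(c_k\rho_k)=O(\varepsilon)$, and $(\Pi_{\xi^k}-\Pi_{v^j})D_k=O(K\varepsilon^6)$. Therefore

$$\|D_{k+1}-\Pi_{v^j}D_k\|\le C_1,$$

with $C_1$ independent of $K$, provided $\varepsilon$ and $\gamma$ are small enough. The ranges of the orthogonal projectors $\Pi_{v^j}$ have trivial intersection, so their product over a period has operator norm $\lambda<1$. Summing the errors over the preceding periods gives

$$\|D_{k+1}\|\le C+2+16nC_1/(1-\lambda).$$

Choose $K$ at least as large as the right-hand side. This proves the second inequality in (13), and also the third when $i=3$, since then $\theta_k=1$.

If $i\le2$, then $R_k=0$. Applying (16) to $\xi^k$ and using (7) and (10), we obtain

$$D_{k+1}\xi^k=-(\Pi_{u^k}E_k)(\xi^k-u^k)+o(1)=O(c_k\theta_k\rho_k)+o(1)=O(\theta_k).$$

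By (7) and (8), $\xi^{k+1}=\sigma_j\xi^k+O(\theta_k)$. Consequently $D_{k+1}\xi^{k+1}=O((K+1)\theta_k)$, which has norm at most $K^2\theta_k$ if $K$ was chosen large enough. ∎

### 2.3 *Construction of the problem*

*Proof of Theorem 2.1* Take a unit vector $\nu$ that is not orthogonal to any $v^j$. Let $\Sigma$ be the set of unit vectors $u$ satisfying

$$|\langle\nu,u\rangle|>a,\qquad|\langle u^0,u\rangle|>a,\qquad\|u\pm u^k\|>2\rho_k\quad\forall k.$$

Fix $a$ and $\varepsilon$ so small that $\Sigma$ occupies at least the fraction $1-\tau$ of the sphere, no $\mathcal C_k$ meets $\nu^\perp$, and Proposition 1 applies. Let $\gamma$ be the number it provides, and set $\Omega=\{tu\mid t>0,\ u\in\Sigma\}$.

Consider the symmetric case. Define an odd function, positively homogeneous of degree two, by

$$p(x)=\begin{cases}\pm\frac12\langle A_kx,x\rangle&\text{near }\pm\mathcal C_k,\\ -\frac12\langle u^0,x\rangle|\langle u^0,x\rangle|&\text{near }\overline\Omega\setminus\{0\}.\end{cases}$$

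These cones meet the hyperplane $\langle\nu,x\rangle=1$ in disjoint compact sets.

On this hyperplane we use the standard approximation by ridge functions (cf. [12]). Extend $p$ from those sets to a $C^1$ function, and approximate it in $C^1$ on a large ball by a polynomial. Every polynomial is a sum of univariate polynomials of linear forms. By piecewise linear interpolation of its derivative, a univariate polynomial is approximated in $C^1$ on an interval by linear combinations of $1$ and functions $(t-b)|t-b|$. Affine functions on the hyperplane are restrictions of linear forms, so the approximation has the form

$$\tilde p(x)=\sum_jb_j\langle\tilde w^j,x\rangle|\langle\tilde w^j,x\rangle|.$$

Euler's identity recovers the remaining partial derivative from the values and the tangential derivatives. By homogeneity and oddness, we can thus arrange that $\|\tilde p'(x)-p'(x)\|\le\gamma\|x\|/2$ on $\Omega$ and on all $\mathcal C_k$.

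Now set $f(x)=\|x\|^2/2+\delta\tilde p(x)$, with $\delta$ chosen last. The identities

$$t|t|=2(\max\{0,t\})^2-t^2=t^2-2(\max\{0,-t\})^2$$

put $f$ in the form (4). Conditions (11) and (12) hold, the latter throughout $\Omega$. For small $\delta$, all generalized Hessians are within $\tau$ of $I$, and Proposition 1 gives (5) with $c=\delta\min\{\gamma,a/2\}$. The unused margin $\gamma\delta\|x\|/2$ absorbs any term $o(\|x\|)$ near the origin.

In the general case, take the even mapping equal to $\pm A_kx$ on $\pm\mathcal C_k$ and to $-|\langle u^0,x\rangle|u^0$ on $\Omega$. The same argument, applied to each component with $C^0$ in place of $C^1$, approximates it by $G(x)=\sum_jb^j|\langle\tilde w^j,x\rangle|$ with $b^j\in\mathbb R^n$. Set $\Phi(x)=x+\delta G(x)$. ∎

## 3. Exact linesearch

From now on $\Phi=f'$, $g^k=f'(x^k)$, and $\alpha_k$ minimizes $f$ along the search ray. The $H_k$ are any symmetric positive definite matrices satisfying the secant equation. Then

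$$\langle g^k,s^k\rangle<0=\langle g^{k+1},s^k\rangle,\qquad\langle y^k,s^{k+1}\rangle=-\alpha_{k+1}\langle s^k,g^{k+1}\rangle=0. \tag{17}$$

For $n=2$ it follows that

$$g^{k+2}\text{ is a multiple of }y^k, \tag{18}$$

and the search lines do not depend on the update. This reduction is classical; see, e.g. [14].

### 3.1 *Superlinear convergence in the plane*

The proof below uses the determinant whose maximization produces an Auerbach basis of a normed space [18]. Up to small errors, the iteration increases this determinant.

**THEOREM 3.1** *Let $q$ be half the square of a norm on $\mathbb R^2$. Assume that $q$ is differentiable and that, for some $\beta>1/2$,*

$$q(x+h)\ge q(x)+\langle q'(x),h\rangle+\beta q(h)\qquad\forall x,h. \tag{19}$$

*Let $f$ be continuously differentiable, with $f'(x)=q'(x)+o(\|x\|)$. Then any infinite run of* (1) *with exact linesearch that converges to $0$ does so R-superlinearly. If $f'(x)=q'(x)+O(\|x\|^2)$, then the rate is Q-superlinear, and*

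$$\sum_{k}\|x^{k+1}\|^2/\|x^k\|^2<\infty.$$

*Proof* The conjugate function $q^*$ is half the square of the dual norm. Conjugating (19) gives

$$q^*(g+v)\le q^*(g)+\langle(q^*)'(g),v\rangle+q^*(v)/\beta. \tag{20}$$

Since $q$ is strongly convex, $(q^*)'=(q')^{-1}$ is Lipschitz-continuous. Set $e_k=\|g^k-q'(x^k)\|/\|x^k\|$. Then $e_k\to0$ and $(q^*)'(g^k)=x^k+O(e_k\|x^k\|)$.

For large $k$, both $q^*(g^k)$ and $f(x^k)-f(0)$ are of exact order $\|x^k\|^2$. In particular, $x^{k+1}=O(\|x^k\|)$. By (17), $\langle x^k,g^{k+1}\rangle=\langle x^{k+1},g^{k+1}\rangle$. Euler's identity therefore yields

$$\langle(q^*)'(g^k),g^{k+1}\rangle=2q^*(g^{k+1})+O((e_k+e_{k+1})\|x^k\|^2).$$

Set $\omega_k=q^*(g^{k+1})/q^*(g^k)$. Using (20) with $g=g^k$ and $v=-g^{k+1}$, and the evenness of $q^*$, we obtain

$$q^*(y^k)/q^*(g^k)\le1-(2-1/\beta)\omega_k+O(e_k+e_{k+1}). \tag{21}$$

Consider the bounded sequence

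$$V_k=\frac{(\det(g^k,g^{k+1}))^2}{q^*(g^k)\,q^*(g^{k+1})}.$$

It is positive by (17). By (18), $g^{k+2}=ty^k$ with $t\ne0$. Hence $\det(g^{k+1},g^{k+2})=t\det(g^k,g^{k+1})$ and $q^*(g^{k+2})=t^2q^*(y^k)$. Thus $V_{k+1}/V_k=q^*(g^k)/q^*(y^k)$, and (21) implies

$$\ln V_{k+1}-\ln V_k\ge(2-1/\beta)\omega_k-O(e_k+e_{k+1}).$$

Summation gives

$$\sum_{k<m}\omega_k=O\Big(1+\sum_{k\le m}e_k\Big). \tag{22}$$

So the arithmetic means of the $\omega_k$ tend to zero, and therefore so do their geometric means. This is R-superlinear convergence. If $e_k=O(\|x^k\|)$, it follows that $\sum e_k<\infty$, and (22) gives the remaining assertions. ∎

*Remark 2* Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Then convergence is automatic. Indeed, $\langle y^k,s^k\rangle\ge\mu\|s^k\|^2$ and $\|y^k\|^2\le L\langle y^k,s^k\rangle$. Under these two inequalities, [3, Theorem 2.1] bounds the cosine of the angle between $s^k$ and $-g^k$ away from zero on a fixed fraction of the BFGS iterations. Each such iteration reduces $f(x^k)-f(0)$ by a fixed factor.

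If also $f'$ is strongly semismooth at $0$, and $q(x)=\lim_{t\to0+}(f(tx)-f(0))/t^2$ is even, then (19) holds with $\beta=\mu/L$. Thus for $n=2$ and $L<2\mu$, every run terminates or converges Q-superlinearly, whether or not $f''(0)$ exists.

### 3.2 *Sharpness of the assumptions*

Exact linesearch cannot be replaced by unit steps. To see this, take $f(x)=\|x\|^2/2+\delta p(x)$, where $p$ is even, homogeneous of degree two and smooth away from $0$. Let $p$ equal $\langle A_kx,x\rangle/2$ near $\pm\mathcal C_k$, and $-\langle u^0,x\rangle^2/2$ on $\Omega$. For small $\delta$, Remark 2 applies to $f$, while Proposition 1 applies to all starting points in $\Omega$ with $\langle u^0,x\rangle>0$.

We turn to the constant $1/2$. For $1<p\le2$, the function $q=\|\cdot\|_p^2/2$ satisfies (19) with $\beta=p-1$ [1]. If $f=q$, then $e_k=0$ and the proof above needs no convergence assumption. Hence all infinite runs are Q-superlinear when $3/2<p\le2$.

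**PROPOSITION 2** *For $f=\|\cdot\|_p^2/2$ on $\mathbb R^2$ with $1<p<3/2$, there are infinite runs with exact linesearch that are not Q-superlinearly convergent.*

*Proof* Here $f^*=\|\cdot\|_r^2/2$ with $r=p/(p-1)>3$, and $f^*$ is $C^2$ away from $0$. Represent a pair of distinct lines through $0$ by vectors $g,\tilde g$ of unit $r$-norm, and set $\varrho=\langle(f^*)'(g),\tilde g\rangle$. If $g^k=g$ and $s^k\perp\tilde g$, then exact linesearch gives $g^{k+1}=\varrho\tilde g$. By (18), the pairs of consecutive gradient lines evolve under the $C^1$ map

$$\Psi([g],[\tilde g])=([\tilde g],[g-\varrho\tilde g]),$$

and the run terminates only when $\varrho=0$. Every pair with $\varrho\ne0$ is produced by some $x^0$ and $H_0$, since any descent direction is produced by some $H_0$.

Preimages of null sets under $\Psi$ are null. Indeed, fix $\tilde g$ and parametrize the other lines as $[b+t\tilde g]$. Then $\Psi$ acts by $t\mapsto t-\frac{d}{dt}f^*(b+t\tilde g)$. This function is piecewise analytic. It is constant on no interval, because $f^*$ is quadratic on no sector. The claim follows by Fubini's theorem. Since $\{\varrho=0\}$ is a curve, almost every pair gives an infinite run.

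Along a Q-superlinear run, $\varrho\to0$. Then the lines $[g^k]$ and $[g^{k+2}]$ approach each other, and every limiting pair satisfies

$$\langle(f^*)'(g),\tilde g\rangle=\langle(f^*)'(\tilde g),g\rangle=0.$$

For finite nonzero slopes $t,\tilde t$, this means $t\tilde t|t|^{r-2}=t\tilde t|\tilde t|^{r-2}=-1$. So the limiting pair consists of the two diagonals or the two axes, and the orbit of $\Psi^2$ converges to one such fixed point $([e],[\tilde e])$, where $\|e\|_r=\|\tilde e\|_r=1$.

At that point $2f^*(e+t\tilde e)=1+\ell t^2+o(t^2)$, and likewise with $e$ and $\tilde e$ interchanged. Here $\ell=r-1>2$ for the diagonals, and $\ell=0$ for the axes. In these coordinates the linearized recursion is

$$t_{k+2}=(1-\ell)t_k-t_{k+1}.$$

In both cases its characteristic polynomial $\lambda^2+\lambda+\ell-1$ has a root outside the closed unit disc. For a $C^1$ map whose preimages of null sets are null, only a null set of orbits converges to fixed points with such an eigenvalue [10, Theorem 4]. Hence almost every pair gives a run with the stated property. ∎

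The dimension cannot be increased either.

**PROPOSITION 3** *There is an even function $f$ on $\mathbb R^3$, homogeneous of degree two and smooth away from $0$, with Hessians arbitrarily close to $I$, for which BFGS with exact linesearch converges to $0$ with $\inf_k\|x^{k+1}\|/\|x^k\|>0$ from a nonempty open set of pairs $(x^0,H_0)$.*

*Proof* We seek $f(x)=\|x\|^2/2+\delta p(x)$. Suppose that $p'(x^k)=A_kx^k$, and write $u=x^k/\|x^k\|$, $H_k=I+\delta M$ and $E=M-A_k$. The unit step would lead to $\delta\|x^k\|(Eu+O(\delta))$. The search direction is $-u+O(\delta)$, so (17) gives

$$x^{k+1}=\delta\|x^k\|(P_uEu+O(\delta)),\qquad r^k=\delta(Eu+O(\delta)).$$

By the expansion of BFGS in Section 2.1, the iteration is an $O(\delta)$-perturbation of

$$T_k(u,M)=\big(P_uEu/\|P_uEu\|,\ A_k+P_uEP_u\big),$$

uniformly on compact sets where $P_uEu\ne0$.

Let $u^0,\dots,u^5$ be $e^1,e^2,e^3,e^1,-e^2,e^3$, where the $e^i$ form the standard basis, and let $u^{k+6}=-u^k$. Set

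$$E_k=a_k\big(u^k(u^{k+1})^{\rm T}+u^{k+1}(u^k)^{\rm T}\big)+b_ku^k(u^k)^{\rm T},\qquad A_k=-\sum_{i=0}^kE_i,$$

at first with $a_k=1$ and $b_k=0$. Then $E_0+\dots+E_5=0$, and $(u^k,A_{k-1})$ is a periodic orbit, with $A_{-1}=0$. Differentiating $T_k$, we find that variations $(h^k,D_k)$ along this orbit satisfy

$$\begin{aligned}h^{k+1}&=-\langle h^k,u^{k+1}\rangle u^k+\langle D_ku^k,u^{k-1}\rangle u^{k-1},\\ D_{k+1}&=P_{u^k}D_kP_{u^k}-h^k(u^{k+1})^{\rm T}-u^{k+1}(h^k)^{\rm T},\end{aligned}$$

where $h^k\perp u^k$. Thus $D_{k+1}u^k=0$, and $h^{k+1}$ is parallel to $u^k$ for $k\ge1$. It follows that $h^k=0$ for $k\ge3$, and then $D_6=0$. So the return map $T_{11}\circ\dots\circ T_0$ has zero derivative at $(u^0,0)$.

Now perturb $u^0,u^2,u^4$ slightly so that no two of them are orthogonal. Adjust $u^1,u^3,u^5$ to remain orthogonal to their neighbours. The six lines become distinct. The linear map $(a,b)\mapsto E_0+\dots+E_5$ is onto the symmetric matrices at the original configuration. We can therefore keep this sum zero with $6$-periodic $a_k$ near $1$ and $b_k$ near $0$.

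The points $(u^k,A_{k-1})$ again form a periodic orbit. By continuity of the derivative, its return map sends every sufficiently small ball around $(u^0,0)$ into the concentric ball of half the radius. Using cutoffs on the sphere, choose an even homogeneous $p$ equal to $\langle A_kx,x\rangle/2$ near the $k$th line. For small $\delta$, the actual iteration maps such a ball into itself every twelve steps, and $\delta/2\le\|x^{k+1}\|/\|x^k\|\le2\delta$. ∎

## 4. Lifted MPCC

It remains to show that symmetry is needed in Theorem 3.1. For $\kappa>1$, consider the following MPCC in the variables $a,b\in\mathbb R^2$:

$$\min\ \tfrac12(a_1+a_2)+\tfrac\kappa2(b_1+b_2)\quad\text{s.t.}\quad a\ge0,\quad b\ge0,\quad\langle a,b\rangle=0.$$

Its solution $0$ satisfies the MPCC linear independence constraint qualification, upper-level strict complementarity and second-order sufficiency, that is, all the assumptions of [8, Theorem 3.1]. The lifted constraints of [8] are $a=(\min\{0,x\})^2$ and $b=(\max\{0,x\})^2$, with $x\in\mathbb R^2$. Eliminating $a$ and $b$ leaves the objective

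$$f(x)=\frac12\sum_{i=1}^2\big((\min\{0,x_i\})^2+\kappa(\max\{0,x_i\})^2\big). \tag{23}$$

For $\kappa<2$, evenness is the only assumption of Theorem 3.1 that $q=f$ violates.

**THEOREM 4.1** *For every $\kappa>1$, there is a nonempty open set of pairs $(x^0,H_0)$ from which iteration* (1) *with exact linesearch for* (23) *does not terminate, and $\|x^{k+2}\|/\|x^k\|$ converges to a number in $(0,1)$. This holds for any symmetric positive definite secant updates.*

*Proof* Set $\eta=1-1/\kappa\in(0,1)$. By (17), $\langle g^{k+2},x^{k+1}\rangle=\langle g^{k+2},x^{k+2}\rangle\ge0$ and $\langle y^k,x^{k+2}\rangle=\langle y^k,x^{k+1}\rangle$. Hence, if the last number is nonzero, the multiplier in (18) is nonzero and has the same sign.

*A two-step map.* Suppose that

$$g^0=-\rho_0(1,t),\qquad g^1=\rho_1(-1,m),\qquad\rho_0,\rho_1,t,m>0,\quad mt<1. \tag{24}$$

Then $x^0=g^0$ and $x^1=\rho_1(-1,(1-\eta)m)$. Exact linesearch means that

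$$\rho_1(1+(1-\eta)m^2)=\rho_0(1-mt). \tag{25}$$

Consequently, $y^0$ is a positive multiple of $(\tilde t,1)$, where

$$\tilde t=\frac{mt+(1-\eta)m^2}{t+m-\eta m^2t}=(1-\eta)m+\frac{\eta mt(1+(1-\eta)m^2)}{t+m-\eta m^2t}. \tag{26}$$

As $\tilde t>(1-\eta)m$, we have $\langle y^0,x^1\rangle<0$. Therefore

$$x^2=g^2=-\rho_2(\tilde t,1),\qquad\rho_2=\rho_1\frac{\tilde t-(1-\eta)m}{1+\tilde t^2}>0. \tag{27}$$

It follows that $y^1$ is a positive multiple of $(\tilde m,-1)$, where

$$\tilde m=\frac{1+(1-\eta)m\tilde t}{\tilde t+\eta m+m\tilde t^2},\qquad1-\tilde m\tilde t=\frac{\eta m(1+\tilde t^2)}{\tilde t+\eta m+m\tilde t^2}>0. \tag{28}$$

Thus $\langle y^1,x^2\rangle>0$, and $g^3$ is a positive multiple of $(\tilde m,-1)$. Interchanging the coordinates, which preserves $f$, brings us back to (24) with $(\tilde t,\tilde m)$ in place of $(t,m)$.

*A fixed point.* With $\omega=mt$ and $\mu=m^2$, the equations $\tilde t=t$, $\tilde m=m$ become

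$$\omega^2/\mu=(1-\eta)\mu+\eta\omega^2,\qquad\eta(\omega+\mu)=1-\omega^2. \tag{29}$$

The second equation defines a function $\mu(\omega)$ that decreases from $1/\eta$ at $\omega=0$ to zero at some $\omega_1\in(0,1)$. Along it, the difference of the two sides of the first equation is negative at $0$ and tends to $+\infty$ at $\omega_1$. Hence (29) has a solution with $0<\omega<1$ and $\mu>0$.

*Stability.* Differentiating (26) and (28) at the fixed point, and using (29), gives

$$d\ln\tilde t=c_1\,d\ln t+c_2\,d\ln m,\qquad d\ln\tilde m=-c_3\,d\ln\tilde t-c_4\,d\ln m.$$

Here, with $n_1=\omega+(1-\eta)\mu$ and $n_2=1+(1-\eta)\omega$,

$$c_1=\frac{\omega-(1-\eta)\mu}{n_1},\quad c_2=\frac{2\omega^2}{\mu n_1},\quad c_3=\frac{\omega(\eta+2\omega)}{n_2},\quad c_4=\frac{1-\omega}{n_2}.$$

The characteristic polynomial is $\chi(\lambda)=\lambda^2-(c_1-c_2c_3-c_4)\lambda-c_1c_4$. Its roots lie in the open unit disc if $|\chi(0)|<1$ and $\chi(\pm1)>0$. Since $|c_1|<1$ and $0<c_4<1$, we have $|\chi(0)|<1$ and $\chi(1)=(1-c_1)(1+c_4)+c_2c_3>0$. By (29),

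$$\chi(-1)=(1+c_1)(1-c_4)-c_2c_3=\frac{2\omega^2(2\mu-1-\omega^2)}{\mu n_1n_2}.$$

Eliminating $\eta$ from (29) shows that $\mu$ is a root of

$$F(z)=z^3+(\omega^2+\omega-1)z^2-\omega^4z-\omega^3.$$

By Descartes' rule it is the only positive root. Expansion gives

$$8F((1+\omega^2)/2)=-(1-\omega)^4(1+\omega)^2<0.$$

Hence $2\mu>1+\omega^2$, and the fixed point is attracting.

Define $x^0$ and $x^1$ by (24) and (25) at the fixed point. Since $\langle g^1,x^1-x^0\rangle=0$, strict convexity shows that $x^1-x^0$ is a descent direction at $x^0$. It is therefore produced by some positive definite $H_0$. The pair $(t,m)$ depends continuously on $(x^0,H_0)$, so all nearby initial data are attracted to the fixed point. By (25) and (27), $\|x^{k+2}\|/\|x^k\|$ tends to the positive value of $\rho_2/\rho_0$ there. This value is less than one because $f(x^2)<f(x^0)$. ∎

*Remark 3* For $\kappa=2$, the fixed point has $t\approx0.7224$ and $m\approx0.8282$, which gives a linear rate of about $0.246$ per iteration. By contrast, the constant $c$ in Theorem 2.1 is very small, and we give no bound on the number $N$ of terms in (4). Theorem 4.1 concerns the reduced problem and exact linesearch. We do not know whether unit-step BFGS can be only linear from an open set of initial data on a lifted MPCC.
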